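# A Maximum Principle for Neuron Growth and Length Regulation under Unknown Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tubulin-driven axon growth is described by an advection–diffusion–reaction PDE whose moving boundary obeys a nonlinear ODE. The backstepping designs for this model are local and require known parameters and a known delay. We show that the nonlinear model has a maximum principle once the concentration is replaced by the tubulin mass accumulated from the growth cone. The principle holds under one inequality on the parameters, which the nominal values satisfy by six orders of magnitude. It yields a two-state controller that measures only the length and uses no knowledge of the parameters or of the bounded time-varying input and output delays. Suppose that the basal tubulin supply sustains an axon shorter than the target. Then the controller achieves exponential convergence, with nonnegative concentration, from arbitrarily large nonnegative data. The only excluded states are retracting stumps, at most about 4 μm long at nominal values. The result holds for any advection speed when the total flux at the soma is actuated, and for sufficiently weak advection when only the diffusive flux is actuated. For a constant soma concentration, we also prove a numerical observation of Diehl, Henningsson, Heyden and Perna: whenever there are two steady states, the longer is stable and the shorter is unstable.

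## 1. Introduction

An injured neuron recovers its function only if its axon regrows to the right place. Therapies such as Chondroitinase ABC can restart this growth (Bradbury and Carter, 2011), which raises the question of how to dose a treatment so that a prescribed length is reached. The building material is tubulin. It is produced in the soma, carried along the axon, and assembled into microtubules in the growth cone. A severed axon is far from its target, and its transport constants and its delay in responding to treatment are poorly known.

A continuum model of this process was studied by McLean et al. (2004), and its linear stability by McLean and Graham (2006). Diehl et al. (2014) added the mass balance of the growth cone and classified the steady states for a constant soma concentration. Their simulations indicate that, when there are two steady states, the shorter is unstable and the longer is stable. We know of no proof of this. Friedman and Hu (1999) proved a statement of this kind for a protocell model, and Marino et al. (2023) proved well-posedness of a different neurite model.

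Backstepping compensates long input delays in PDEs (Krstic, 2009). For the one-phase Stefan problem it gives large-data results, because the interface can be kept monotone (Koga et al., 2019, 2020). See Koga and Krstic (2026) for second-order interface dynamics. The axon can both grow and retract, and its cone dynamics are nonlinear. Demir et al. (2021) stabilized it by state feedback. Demir et al. (2022b), the starting point of this paper, compensated a known constant input delay, assuming an upper bound on the product of advection speed and length. Output-feedback and event-triggered designs are given in Demir et al. (2022a, 2023, 2024a,b). All these guarantees for the axon are local and rely on known parameters.

This paper gives a large-data theory of the nonlinear model, under the condition $gl_{\rm c}^2\le D+al_{\rm c}$.

- With the total soma flux as input, the length stays between bounds set by the initial state and by the equilibrium lengths of the input values (Theorem 1).
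- One controller regulates the length exponentially for unknown parameters and unknown bounded delays. It needs a basal supply that sustains an axon shorter than the target, and an initial state with $\dot l+\tilde r_{\rm g}l>0$ (Theorem 2).
- A saturated version of the controller does the same for the actuator of Demir et al. (2022b), provided that advection is weak enough. The threshold does not depend on the data or the delays (Theorem 3).
- The observation of Diehl et al. (2014) is true for all parameter values, with explicit sets of states that regrow or collapse (Theorem 4).

Several of the tools are classical. Comparison of cumulative masses is standard in chemotaxis (Jäger and Luckhaus, 1992), and slowly shifted profiles serve as barriers in Fife and McLeod (1977). Input–output bounds from order appear in Angeli and Sontag (2003) and Mironchenko et al. (2019). Low-gain integral control of nonlinear plants is treated by Desoer and Lin (1985), and adaptively decreasing gains by Logemann and Ryan (2000). The main new step is to make comparison work across the growth cone. We do this by continuing each equilibrium beyond its tip with a particular exponential tail.

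Section 2 states the model and the problem. Section 3 introduces the transformation and the controller. Section 4 contains the theorems and their proofs, and Section 5 concludes.

## 2. Modeling and Problem Statement

### 2.1 Axon Growth Model

The tubulin concentration $c$, the cone concentration $c_{\rm c}$ and the length $l$ satisfy

$$c_t=Dc_{xx}-ac_x-gc,\qquad 0<x<l(t),\tag{1}$$

$$c(l(t),t)=c_{\rm c}(t),\tag{2}$$

$$l_{\rm c}\dot c_{\rm c}=(a-gl_{\rm c})c_{\rm c}-Dc_x(l(t),t)-(r_{\rm g}c_{\rm c}+\tilde r_{\rm g}l_{\rm c})(c_{\rm c}-c_\infty),\tag{3}$$

$$\dot l=r_{\rm g}(c_{\rm c}-c_\infty).\tag{4}$$

The advection speed is $a\ge0$. The diffusivity $D$, degradation rate $g$, cone length $l_{\rm c}$, assembly constants $r_{\rm g},\tilde r_{\rm g}$ and threshold concentration $c_\infty$ are positive. We write $\sigma=\tilde r_{\rm g}l_{\rm c}/r_{\rm g}$ for the assembled tubulin per unit length. The last product in (3) then equals $(c_{\rm c}+\sigma)\dot l$.

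At the soma we impose one of the conditions

$$ac(0,t)-Dc_x(0,t)=J(t),\tag{F}$$

$$-Dc_x(0,t)=j(t),\tag{G}$$

$$c(0,t)=c_{\rm s}>0.\tag{C}$$

Condition (F) prescribes the rate at which tubulin enters the axon. Condition (G) prescribes only its diffusive part. It is the condition of Demir et al. (2022b), where $j(t)=Dq_{\rm s}(t-D_e)$, and it amounts to (F) with $J=j+ac(0,t)$. Condition (C) is that of Diehl et al. (2014).

A state is *admissible* if $l>0$, $c\in H^1(0,l)$, $c\ge0$ and $c_{\rm c}=c(l)$. Under (C) we also require $c(0)=c_{\rm s}$. All initial states below are admissible. A solution *collapses* if $l(t)\to0$ in finite time.

### 2.2 Problem Statement

The actuated quantity, which is $J(t)$ under (F) and $j(t)$ under (G), equals

$$J_0+U(t-\tau_1(t)).\tag{5}$$

Here $J_0$ is the basal supply of the neuron and $U\ge0$ is the treatment. For a target length $l_{\rm s}>0$, the only measurement is

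$$\tilde l(t)=l_{\rm s}-l(t-\tau_2(t)).\tag{6}$$

The delays $\tau_1,\tau_2$ are Borel functions with values in some $[0,\bar\tau]$. The histories of $U$ and $l$ on $[-\bar\tau,0)$ are bounded nonnegative Borel functions. The goal is to drive the state to the equilibrium of length $l_{\rm s}$ without knowing the physical parameters, $J_0$, the delays or $\bar\tau$.

### 2.3 Steady-State Solution

The equilibrium of length $L>0$ is $c(x)=\varphi(L-x)$, where

$$D\varphi''+a\varphi'=g\varphi\quad(y\ge0),\qquad \varphi(0)=c_\infty,\qquad D\varphi'(0)=(gl_{\rm c}-a)c_\infty .\tag{7}$$

Explicitly (Diehl et al., 2014),

$$\varphi(y)=c_\infty\big(K_+e^{-\lambda_+y}+K_-e^{-\lambda_-y}\big),\tag{8}$$

$$\lambda_\pm=\frac{a\pm\sqrt{a^2+4Dg}}{2D},\qquad K_\pm=\frac12\pm\frac{a-2gl_{\rm c}}{2\sqrt{a^2+4Dg}}.$$

Since $K_->0>\lambda_-$, we have $\varphi(y)\to\infty$. If $a>gl_{\rm c}$, then $K_+>0$. If $a\le gl_{\rm c}$, then $\varphi$ is strictly increasing, because $(e^{ay/D}\varphi')'=(g/D)e^{ay/D}\varphi$. In both cases $\varphi>0$ on $[0,\infty)$.

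Integrating (7) gives the flux that sustains the length $L$:

$$Q(L)=D\varphi'(L)+a\varphi(L)=g\Big(l_{\rm c}c_\infty+\int_0^L\varphi\Big).\tag{9}$$

## 3. Output Feedback Design

### 3.1 Cumulative Mass Transformation

Define the free and the total tubulin beyond the point $x$ by

$$n(x,t)=l_{\rm c}c_{\rm c}(t)+\int_x^{l(t)}c(z,t)\,dz,\qquad m(x,t)=n(x,t)+\sigma(l(t)-x).\tag{10}$$

The inverse transformation is $c=-m_x-\sigma$. When $m$ is differentiated in time, the moving boundary contributes $(c_{\rm c}+\sigma)\dot l$, which cancels the nonlinear term of (3). We obtain

$$m_t=Dm_{xx}+ac-gn,\qquad 0<x<l(t),\tag{11}$$

$$m(l,t)=l_{\rm c}\,c(l,t),\tag{12}$$

$$\dot l=r_{\rm g}\big(m(l,t)/l_{\rm c}-c_\infty\big),\tag{13}$$

$$\tfrac{d}{dt}m(0,t)=J-gn(0,t)\ \text{ under (F)},\qquad m_x(0,t)=-c_{\rm s}-\sigma\ \text{ under (C)}.\tag{14}$$

For smooth functions this system is equivalent to the original one, and we use it to define solutions. A *solution* on $[0,T)$ has $l\in C^1$, $l>0$, and $t\mapsto m(l(t)\,\cdot,t)$ continuous into $H^2(0,1)$ and locally Lipschitz into $L^2(0,1)$. Under (F), $m(0,\cdot)$ is locally Lipschitz and (14) holds almost everywhere.

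In the open region $0<x<l(t)$, $t>0$, the function $c$ solves (1) in distributions and is therefore smooth. So (11) holds classically there.

### 3.2 Upper and Lower Lengths

We continue the equilibrium profile beyond its tip by

$$\varphi(y)=(c_\infty+\sigma)e^{y/l_{\rm c}}-\sigma,\qquad y<0.\tag{15}$$

For $y\in\mathbb R$, with $y_+=\max\{y,0\}$, set

$$M(y)=l_{\rm c}c_\infty+\int_0^y(\varphi+\sigma),\qquad Q(y)=g\big(M(y)-\sigma y_+\big).\tag{16}$$

This agrees with (9), and the equilibrium of length $L$ has $m(x)=M(L-x)$. The tail (15) is chosen so that $M=l_{\rm c}\varphi$ on $(-\infty,0]$. Thus the cone condition (12) holds at every point beyond the tip.

The function $M$ is $C^1$. Both $M$ and $Q$ are strictly increasing and bi-Lipschitz on compact intervals. Both vanish at $L_0=-l_{\rm c}\ln(1+c_\infty/\sigma)<0$, and $M'\ge\sigma$ on $[L_0,\infty)$. We denote the inverse of $Q$ by $\Lambda:[0,\infty)\to[L_0,\infty)$. For $J>gl_{\rm c}c_\infty$, $\Lambda(J)$ is the equilibrium length under the flux $J$.

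The *upper and lower lengths* of an admissible state are

$$L^+=\max\Big\{l,\ \max_{0\le x\le l}\big(x+M^{-1}(m(x))\big)\Big\},\qquad L^-=\min\Big\{l,\ \min_{0\le x\le l}\big(x+M^{-1}(m(x))\big)\Big\}.$$

They are the tightest numbers for which $L^-\le l\le L^+$ and $M(L^--x)\le m(x)\le M(L^+-x)$ on $[0,l]$. Since $m\ge0$, we always have $L^-\ge L_0$. At the equilibrium of length $L$, both equal $L$.

We will use the criterion

$$0\le L<l\quad\text{and}\quad M(L)<l_{\rm c}c_{\rm c}+\sigma l\quad\Longrightarrow\quad L^->L.\tag{17}$$

Indeed, if $L-x\ge L_0$, then $M(L-x)\le M(L)-\sigma x<m(x)$. Otherwise $M(L-x)<0\le m(x)$.

### 3.3 Control Law

Fix $S\in C^1(\mathbb R)$ with $S>0$ and $S'>0$. Examples are $S(\eta)=e^\eta$ and, for a saturated actuator, $S(\eta)=\bar U/(1+e^{-\eta})$. In any fixed system of units, the controller is

$$U=S(\eta),\qquad \dot\eta=k\,\tilde l,\qquad \dot k=-k^2e^{k^2t}\,|\tilde l|,\tag{18}$$

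with arbitrary $\eta(0)\in\mathbb R$ and $k(0)>0$. It is an integrator whose gain decreases while an error persists. The factor $e^{k^2t}$ is what makes the convergence exponential.

## 4. Stability Analysis

The distance to the equilibrium of length $L$ is measured by

$$Z_L(t)=|l(t)-L|+\big\|c(l(t)\,\cdot,t)-\varphi(L(1-\cdot))\big\|_{H^1(0,1)}.\tag{19}$$

**Assumption 1.** $gl_{\rm c}^2\le D+al_{\rm c}$.

**Assumption 2.** $gl_{\rm c}c_\infty<J_0<Q(l_{\rm s})$, and $Q(l_{\rm s})-J_0$ lies in the range of $S$.

**Assumption 3.** The initial state satisfies $\dot l(0)+\tilde r_{\rm g}l(0)>0$, with $\dot l$ given by (4).

Assumption 1 says that tubulin crosses the cone faster than it degrades. For the nominal values of Diehl et al. (2014), $gl_{\rm c}^2/D=8\times10^{-7}$. The assumption does not restrict the length. By comparison, the condition $4a\bar l\le D$ of Demir et al. (2022b) limits the length to $0.25$ mm at these values.

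Assumption 2 says that the untreated neuron sustains a positive length below the target. The range condition is automatic for $S(\eta)=e^\eta$.

Assumption 3 holds for every concentration profile if $l(0)>r_{\rm g}c_\infty/\tilde r_{\rm g}$, which is about 4 μm at nominal values. It holds for every length if $c_{\rm c}(0)\ge c_\infty$. By (17) with $L=0$, it implies $L^-(0)>0$.

**Theorem 1 (maximum principle).** *Let Assumption 1 hold. Consider (1)–(4), (F) with a locally bounded Borel input $J\ge0$, and put $\rho(t)=\Lambda(J(t))$. There is a unique maximal solution, defined on $[0,T)$. It has $c\ge0$, and either $T=\infty$ or it collapses. Moreover:*

*(a) For all $t<T$,*

$$\min\Big\{L^-(0),\inf_{[0,t]}\rho\Big\}\le L^-(t)\le l(t)\le L^+(t)\le\max\Big\{L^+(0),\sup_{[0,t]}\rho\Big\}.$$

*(b) If $T=\infty$ and $J$ is bounded, then, as $t\to\infty$,*

$$\liminf\rho\le\liminf L^-\le\limsup L^+\le\limsup\rho .$$

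*(c) For every $R>1$ there are $C,\kappa>0$ with the following property. If $L$, $L^\pm(0)$ and all values of $\rho$ lie in $[1/R,R]$, then $T=\infty$ and*

$$Z_L(t)\le Ce^{-\kappa t}Z_L(0)+C\sup_{0\le s\le t}e^{-\kappa(t-s)}|J(s)-Q(L)|.\tag{20}$$

In particular, the constant flux $J=Q(l_{\rm s})$ makes the target exponentially stable, and the target attracts every state that satisfies Assumption 3. Starting from a shorter equilibrium, the length never overshoots. Under (G) without delay, the same holds for the static feedback $j=Q(l_{\rm s})-ac(0,t)$, with no smallness condition on $a$.

**Theorem 2 (unknown parameters and delays).** *Let Assumptions 1–3 hold. The closed loop (1)–(6), (F), (18) has a unique solution for all $t\ge0$. Along it, $c\ge0$, $\inf l>0$, $U$ is positive and bounded, and*

$$Z_{l_{\rm s}}(t)\le Ce^{-\kappa t}$$

*for some $C,\kappa>0$ that may depend on the solution. The same conclusions hold if the gain $k$ is frozen at any value in $(0,k^*]$, where $k^*>0$ depends only on the physical parameters, $l_{\rm s}$, $J_0$, $S$ and $\bar\tau$.*

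**Theorem 3 (actuation of the diffusive flux).** *Let $S$ be bounded, and let Assumptions 1 and 2 hold for $a=0$. There is $a_0>0$, independent of the delays, of $\bar\tau$ and of the initial data, with the following property. For $0\le a\le a_0$ and under Assumption 3, the conclusions of Theorem 2 hold with (G) in place of (F).*

**Theorem 4 (constant soma concentration).** *Consider (1)–(4), (C), and suppose that there are two steady states, of lengths $0<l_1<l_2$.*

*(a) The longer one is exponentially stable. It attracts, at an exponential rate, every state with $L^->l_1$. In particular, it attracts every state with $\sigma l>M(l_1)$.*

*(b) Every state with $L^+<l_1$ collapses. Such states exist arbitrarily close to the shorter steady state, which is therefore unstable.*

Steady lengths under (C) solve $\varphi(L)=c_{\rm s}$. By Section 2.3, two of them exist only if $a>gl_{\rm c}$, which implies Assumption 1. So Assumption 1 is in force throughout the proofs.

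Assumption 1 is equivalent to $K_+\ge0$. It is also equivalent to $l_{\rm c}|\lambda_-|\le1$, since $|\lambda_-|$ is the positive root of $D\mu^2+a\mu-g$. By (8), $\varphi''>0$ and $l_{\rm c}\varphi'\le\varphi$ on $[0,\infty)$. Hence

$$M(y)\ge l_{\rm c}\varphi(y)\ \text{ for all }y,\qquad\text{with equality for }y\le0.\tag{21}$$

### 4.1 Well-Posedness and Positivity

**Lemma 1.** *Under (C), or under (F) with locally bounded $J$, there is a unique local solution. Its existence time is bounded below in terms of bounds on $l(0)$, $1/l(0)$, $\|c(\cdot,0)\|_{H^1}$ and $J$.*

**Proof.** Put $\xi=x/l$ and

$$v(\xi,t)=e^{l\xi^2/(2l_{\rm c})}\big(m(l\xi,t)+\sigma l_{\rm c}\big)-p(t)(1-\xi)^2,$$

where $p=m(0,t)+\sigma l_{\rm c}$ under (F) and $p=l(c_{\rm s}+\sigma)/2$ under (C). Then $v_\xi(1)=0$ by (12). Also $v(0)=0$ under (F), and $v_\xi(0)=0$ under (C).

Let $A=1-\partial_\xi^2$ on $L^2(0,1)$ with these boundary conditions. It is self-adjoint, $A\ge1$, and $\|Av\|$ is equivalent to the $H^2$ norm on its domain. Equation (11) becomes

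$$v_t+\frac{D}{l^2}Av=f:=b_1v_\xi+b_0v+b-J(1-\xi)^2.\tag{22}$$

Here $b_0,b_1,b$ are smooth functions of $(\xi,l,\dot l,p)$ for $l>0$, and the last term is absent under (C). By (13), $\dot l$ is a smooth function of $l$ and $v(1,t)$. Under (F), $\dot p=J-g(p-\sigma l_{\rm c}-\sigma l)$.

With $\theta(t,s)=\int_s^tD/l^2$, equation (22) is equivalent to

$$v(t)=e^{-\theta(t,0)A}v(0)+\int_0^te^{-\theta(t,s)A}f(s)\,ds.\tag{23}$$

The domain of $A^{1/2}$ lies between $H_0^1$ and $H^1$, so the domain of $A^{1/8}$ is $H^{1/4}(0,1)$ (Lions and Magenes, 1972, Ch. 1). The spectral theorem gives, for $\alpha\in[0,1]$,

$$\|Ae^{-\theta A}f\|\le C\theta^{-7/8}e^{-\theta/2}\|f\|_{H^{1/4}},\qquad \|A^\alpha(e^{-\theta A}-e^{-\theta'A})\|\le\frac{C|\theta-\theta'|}{\min\{\theta,\theta'\}^{1+\alpha}}.\tag{24}$$

Consider continuous curves $v:[0,t_1]\to\operatorname{dom}A$ with the given initial value and $\|Av\|\le\|Av(0)\|+1$. For each such curve, solve the ODEs for $l$ and $p$ and evaluate the right side of (23).

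Take two curves at uniform distance $d$. Their $l$ and $p$ differ by at most $Ct_1d$. Their $f$ differ by at most $Cd$ in $H^1$, and their $\theta(t,s)$ by at most $Ct_1d\,(t-s)$. By (24) with $\alpha=0$ and $\alpha=7/8$, for small $t_1$ the map preserves the set of curves and has Lipschitz constant $Ct_1^{1/8}<1$. Its fixed point is the unique solution. ∎

The same proof covers the closed loops. Given $v$, one determines $l$, then $\tilde l$, then $(\eta,k)$, and then $J$ and $p$, each Lipschitz continuously in the uniform norm. Under (G) we take $J=j+a\,c(0,t)_+$, where $c(0,t)$ is a smooth function of $l$, $p$ and $v_\xi(0,t)$. The next lemma shows that the positive part has no effect.

**Lemma 2.** *Under (C), or under (F) with $J\ge0$, the solution has $c\ge0$.*

**Proof.** Consider the free tubulin in a segment with or without the cone. These amounts are $n(x,t)$ and $I(x,x',t)=\int_x^{x'}c$, for $0\le x\le x'\le l(t)$. It suffices to show that all of them stay nonnegative. Otherwise their minimum reaches some $-\epsilon<0$ for a first time $t^*>0$.

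With $F=ac-Dc_x$, equation (11) gives

$$n_t=F(x)-gn-\sigma\dot l,\qquad I_t=F(x)-F(x')-gI.$$

Under (F), these hold at $x=0$ for almost every $t$, with $F(0)=J\ge0$.

Suppose first that $n(x,t^*)=-\epsilon$. Since $n(x)=I(x,l)+l_{\rm c}c_{\rm c}$ and $I\ge-\epsilon$, we have $c_{\rm c}\le0$, so $\dot l<0$. Also $x\ne l$: otherwise $c(l)<0$, and decreasing $x$ would decrease $n$. If $x>0$, minimality gives $c(x)=0$ and $c_x(x)\le0$, so $F(x)\ge0$. Under (C), $x=0$ is not a minimizer because $c_{\rm s}>0$. In every remaining case $n_t\ge g\epsilon/2$ almost everywhere near $t^*$. This contradicts the choice of $t^*$.

Otherwise the minimum is attained only by some $I(x,x',t^*)$ with $x<x'$. Then $x'\ne l$, since $x'=l$ would give $c(l)\le0$ and hence $n(x)\le-\epsilon$. So $c(x')=0$, $c_x(x')\ge0$ and $F(x')\le0$. The left endpoint is treated as before. Thus $I_t\ge g\epsilon/2$ almost everywhere near $t^*$, again a contradiction. ∎

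Write $\Delta_L=\max\{|L^+-L|,|L^--L|\}$.

**Lemma 3.** *(i) If the maximal time $T$ is finite and $J$ and $L^+$ are bounded on $[0,T)$, the solution collapses.*

*(ii) Suppose that $l$, $L^+$ and $L$ lie in $[1/R,R]$ on $[0,t]$. Then $\Delta_L\le CZ_L$, and for $0<\kappa\le D/(4R^2)$,*

$$Z_L(t)\le Ce^{-\kappa t}Z_L(0)+C\sup_{s\le t}e^{-\kappa(t-s)}Y(s),\qquad Y=\Delta_L+|J-Q(L)|.\tag{25}$$

*The constant $C$ depends only on $R$ and the parameters. Under (C), the terms in $J$ are omitted and $L$ must satisfy $\varphi(L)=c_{\rm s}$.*

**Proof.** Since $0\le m\le M(L^+)$, a bound on $L^+$ bounds $l$, $\dot l$, $p$ and $\|v\|$.

(ii) By (10), $|m(l\xi)-M(L(1-\xi))|\le CZ_L$. As $M^{-1}$ is Lipschitz on $[0,\infty)$, this gives $\Delta_L\le CZ_L$. By the definition of $L^\pm$, we also have $|m(l\xi)-M(L(1-\xi))|\le C\Delta_L$.

Let $v^*,p^*$ correspond to the equilibrium of length $L$, and let $z=v-v^*$. It follows that

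$$|l-L|+|\dot l|+|p-p^*|+\|z\|\le C\Delta_L,\qquad \|Az\|\le CZ_L,\qquad Z_L\le C(\|Az\|+\Delta_L).$$

Subtract the stationary equation from (22). Since $v^*$ is smooth, we get $z_t+Dl^{-2}Az=\tilde f$ with

$$\|\tilde f\|_{H^{1/4}}\le C\|z\|_{H^{5/4}}+CY\le\epsilon\|Az\|+C_\epsilon Y$$

for every $\epsilon>0$, by interpolation.

Put $N=\sup_{s\le t}e^{\kappa s}\|Az(s)\|$. Using (23), (24) and $\theta(t,s)\ge D(t-s)/R^2$, we obtain

$$N\le\|Az(0)\|+C\epsilon N+CC_\epsilon\sup_{s\le t}e^{\kappa s}Y(s).$$

Choosing $C\epsilon\le1/2$ proves (25).

(i) Since $\dot l$ is bounded, $l$ has a limit at $T$. If the limit were positive, the same estimate with $v$ in place of $z$ would bound $\|Av\|$ on $[0,T)$. Lemma 1 would then extend the solution. ∎

### 4.2 Comparison with Moving Equilibria

The next lemma is the core of the paper. For a function $P(t)$, define

$$\Gamma=Q(P)-J\ \text{ under (F)},\qquad \Gamma=\varphi(P)-c_{\rm s}\ \text{ under (C)}.$$

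**Lemma 4.** *For all $R,\nu>0$ there is $\kappa>0$, independent of the solution, with the following property. Let $P,\delta$ be $C^1$ functions on $[t_0,t_1]\subset[0,T)$ with*

$$|P|\le R,\qquad 0<\delta\le R,\qquad|\dot P|\le2\kappa\delta,\qquad|\dot\delta|\le\kappa\delta.$$

*(i) If $L^+\le P-\delta$ at $t_0$ and $\Gamma\ge\nu\delta$ on $[t_0,t_1]$, then $L^+<P$ on $[t_0,t_1]$.*

*(ii) If $L^-\ge P+\delta$ at $t_0$ and $\Gamma\le-\nu\delta$ on $[t_0,t_1]$, then $L^->P$ on $[t_0,t_1]$.*

**Proof.** Let $\beta=2/l_{\rm c}$ and $\gamma=D\beta^2+a\beta-g$. By Assumption 1, $\gamma\ge3D/l_{\rm c}^2$. Choose $\epsilon>0$ with

$$\epsilon e^{\beta R}<\min\{\sigma,\ \nu/(2g),\ \nu/\beta\}.$$

With $y=P(t)-x\le R$, define the barriers

$$B^\pm(x,t)=M(y)\mp\omega,\qquad \omega=\epsilon\,\delta(t)\,e^{\beta y}.$$

They satisfy $|B^\pm_t|\le C_1\kappa\delta$, where $C_1=2\sup_{y\le R}M'+(2\beta R+1)\epsilon e^{\beta R}$. Choose $\kappa$ so that

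$$2\kappa<r_{\rm g}\epsilon/l_{\rm c},\qquad C_1\kappa<\min\{\gamma\epsilon,\ \nu/2,\ D\sigma/(l_{\rm c}R)\}.\tag{26}$$

*Part (i).* It suffices to prove that $l<P$ and $m<B^+$ on $[0,l]$. At $t_0$ we have $y\ge\delta$, and hence $m\le M(y-\delta)\le M(y)-\sigma\delta<B^+$. Suppose that the strict inequalities first fail at $t^*>t_0$. There are four cases at that time.

1. *The tips meet: $l=P$.* Then $\dot l\ge\dot P\ge-2\kappa\delta$. But $m(l)\le M(0)-\epsilon\delta$, so (13) gives $\dot l\le-r_{\rm g}\epsilon\delta/l_{\rm c}$. This contradicts (26).

2. *Contact at $x=l$.* Then $(m-B^+)_x\ge0$, that is, $c\le\varphi(y)-\beta\omega$. By (12) and (21),
$$m=l_{\rm c}c\le M(y)-2\omega<B^+,$$
a contradiction.

3. *Contact at an interior point.* There $y>0$, $c=\varphi-\beta\omega$, $m_{xx}\le\varphi'-\beta^2\omega$ and $m_t\ge B_t^+$. Since $l-x\le y$, we also have $gn\ge Q(y)-g\omega$. By (11) and (9),
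$$-C_1\kappa\delta\le m_t\le D\varphi'+a\varphi-Q-\gamma\omega=-\gamma\omega\le-\gamma\epsilon\delta.$$
This contradicts (26).

4. *Contact at $x=0$.* Under (C), $(m-B^+)_x\le0$ gives $\Gamma\le\beta\omega<\nu\delta$, contrary to the hypothesis. Under (F), for almost every $t$,
$$\tfrac d{dt}(m-B^+)(0,t)\le Q(P)-gn(0,t)-\nu\delta+C_1\kappa\delta.$$
The right side is continuous in $t$. At $t^*$ it is at most $g\omega-\nu\delta+C_1\kappa\delta<0$. So $(m-B^+)(0,\cdot)$ cannot reach zero from below.

*Part (ii).* We prove that $l>P$ and $m>B^-$ on $[0,l]$. For $y\le R$ we have

$$\inf_{z\ge y}M'(z)\ge\sigma\min\{1,e^{y/l_{\rm c}}\}\ge\sigma e^{\beta(y-R)}.$$

Hence $m\ge M(y+\delta)>B^-$ at $t_0$. Again consider a first time of failure.

1. *The tips meet.* Then $2\kappa\delta\ge\dot P\ge\dot l\ge r_{\rm g}\epsilon\delta/l_{\rm c}$, which contradicts (26). So $l>P$ in the remaining cases.

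2. *Contact at $x=l$.* Then $y<0$ and $c\ge\varphi(y)+\beta\omega$. By the equality in (21), $m=l_{\rm c}c\ge M(y)+2\omega>B^-$, a contradiction.

3. *Contact at an interior point.* There $c=\varphi+\beta\omega$, $m_{xx}\ge\varphi'+\beta^2\omega$ and $m_t\le C_1\kappa\delta$. At $y=0$ we use the right derivative of $\varphi$, as a one-sided Taylor expansion allows.

   If $y\ge0$, then $gn\le Q(y)+g\omega$. Hence $m_t\ge\gamma\omega\ge\gamma\epsilon\delta$, which contradicts (26).

   If $y<0$, then $m=l_{\rm c}\varphi+\omega$ and $\varphi'=(\varphi+\sigma)/l_{\rm c}$. Hence $c\ge m/l_{\rm c}$ and $m_{xx}\ge m/l_{\rm c}^2+\sigma/l_{\rm c}$. Using $n\le m$, $m\ge0$ and Assumption 1, we get
$$m_t\ge\Big(\frac D{l_{\rm c}^2}+\frac a{l_{\rm c}}-g\Big)m+\frac{D\sigma}{l_{\rm c}}\ge\frac{D\sigma}{l_{\rm c}},$$
   which also contradicts (26).

4. *Contact at $x=0$.* Under (C), we get $\Gamma\ge-\beta\omega>-\nu\delta$, contrary to the hypothesis. Under (F), $l\ge P_+$ gives $gn(0,t^*)\le Q(P)+g\omega$. As in part (i), $(m-B^-)(0,\cdot)$ is then strictly increasing near $t^*$. It cannot reach zero from above. ∎

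### 4.3 Proof of Theorem 1

Apply Lemma 4(i) on $[0,t]$ with a constant $\delta>0$, the constant $P=\max\{L^+(0),\sup_{[0,t]}\rho\}+\delta$, and $\nu=(Q(P)-Q(P-\delta))/\delta$. Letting $\delta\to0$ gives the upper bound in (a). The lower bound follows in the same way from Lemma 4(ii). Lemmas 1, 2 and 3(i) now give the opening assertions of the theorem.

Next we show that for every $R>0$ there is $\kappa>0$ such that, for all $L\in[L_0,R]$,

$$L-L^-(t)\le2\max\Big\{e^{-\kappa t}(L-L^-(0))_+,\ \sup_{s\le t}e^{-\kappa(t-s)}(L-\rho(s))_+\Big\}.\tag{27}$$

If in addition $L^+(0)\le R$ and $\rho\le R$, we show that

$$L^+(t)-L\le2\max\Big\{e^{-\kappa t}(L^+(0)-L)_+,\ \sup_{s\le t}e^{-\kappa(t-s)}(\rho(s)-L)_+\Big\}.\tag{28}$$

Put $R_1=R-L_0$, and let $\nu>0$ be a lower bound for the slope of $Q$ on $[-3R_1,3R_1]$. Take $\kappa$ from Lemma 4 for the pair $(3R_1,\nu)$.

Fix $t$ and any $d$ larger than the maximum in (28). By (a), $L^+-L\le R_1$ at all times, so we may assume $d<R_1$. Set $\delta(s)=de^{\kappa(t-s)}$ and $P=L+2\delta$. Let $t_0$ be the smallest $s\ge0$ with $\delta(s)\le R_1$.

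Then $L^+(t_0)\le L+\delta(t_0)$. This follows from the choice of $d$ if $t_0=0$, and from $\delta(t_0)=R_1$ otherwise. Also $\rho\le P-\delta$ on $[t_0,t]$, so $\Gamma\ge\nu\delta$. Lemma 4(i) gives $L^+(t)<L+2d$, which proves (28).

The proof of (27) is the same, with $P=L-2\delta$ and Lemma 4(ii). It needs no upper bound on the state or the input, because $L-L^-\le R_1$ always holds.

Part (b) follows by taking $L=\liminf\rho$ in (27) and $L=\limsup\rho$ in (28).

In (c), part (a) keeps $L^\pm$ in $[1/R,R]$, so $T=\infty$. Estimates (27) and (28) remain true when $\kappa$ is decreased. Together with $\Delta_L(0)\le CZ_L(0)$, they bound $\Delta_L$ by the right side of (20). Inserting this bound in (25) proves (20). ∎

### 4.4 Proof of Theorem 2

Since $J\ge J_0$, Theorem 1(a) gives $l\ge\min\{L^-(0),\Lambda(J_0)\}>0$. Also $0<k\le k(0)$ and $\dot\eta\le k(0)l_{\rm s}$. Thus $J$ is bounded on bounded time intervals, and then so are $L^+$, $\tilde l$, $\eta$ and $1/k$. By Lemma 3(i) the solution is global.

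Let $H(\eta)=\Lambda(J_0+S(\eta))$. This function is $C^1$ with $H'>0$, and $H(\eta^*)=l_{\rm s}$ for a unique $\eta^*$. Fix $\eta_-<\eta^*<\eta_+$.

*Step 1: $\eta$ is bounded.* Suppose that $\eta\ge\eta_+$ on a time interval. From $\bar\tau$ after its start, $J\ge J_0+S(\eta_+)>Q(l_{\rm s})$. By (27) and $L^-\ge L_0$, there is a time $T_1$, independent of the state, after which $\tilde l$ stays below a negative constant for the rest of the interval. Therefore

$$\eta\le\max\{\eta(0),\eta_+\}+k(0)\,l_{\rm s}T_1 .$$

So $J$ is bounded, and by Theorem 1(b), eventually $L^+,\rho,|\tilde l|\le R$ for some $R$.

Now suppose that $\eta\le\eta_-$ on a later interval. From $\bar\tau$ after its start, $J\le J_0+S(\eta_-)<Q(l_{\rm s})$. By (28), after a time $T_2$ that depends on the solution only through $R$, $\tilde l$ stays above a positive constant. So $\eta$ falls by at most $k(0)RT_2$ on the interval, and $\eta$ is bounded below.

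For a frozen gain $k\le1$, each of these intervals has finite length. In that case $\eta$ eventually lies in a compact interval that does not depend on the initial data.

*Step 2: a Lyapunov inequality at small gain.* Choose $t_0\ge\bar\tau$ and a compact interval $\mathcal I\ni\eta^*$ that contains $\eta(t)$ for $t\ge t_0-\bar\tau$. For $t_0$ large enough, Theorem 1(b),(c) give, for all $\hat\eta\in\mathcal I$ and $t\ge t_0$,

$$Z_{H(\hat\eta)}(t)\le C'e^{-\kappa t}+C\sup_{t_0\le s\le t}e^{-\kappa(t-s)}\big|\eta(s-\tau_1(s))-\hat\eta\big|.\tag{29}$$

For a frozen gain $k\le1$, only $t_0$ and $C'$ depend on the solution.

Apply (29) at time $t-\tau_2(t)$ with $\hat\eta=\eta(t)$, and use $|\eta(s-\tau_1(s))-\eta(t)|\le\int_{s-\bar\tau}^t|\dot\eta|$. For $t\ge t_0+\bar\tau$ we obtain

$$\big|\tilde l(t)+H(\eta(t))-l_{\rm s}\big|\le W(t):=C'e^{-\kappa(t-\bar\tau)}+C_2\int_{t_0-\bar\tau}^te^{-\kappa(t-s)}|\dot\eta(s)|\,ds,$$

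where $C_2=Ce^{2\kappa\bar\tau}$.

Let $0<\alpha_0\le H'\le\alpha_1$ on $\mathcal I$, and put $\zeta=|\eta-\eta^*|$. Almost everywhere,

$$|\tilde l|\le\alpha_1\zeta+W,\qquad \dot\zeta\le-\alpha_0k\zeta+kW,\qquad \dot W\le-\kappa W+C_2k(\alpha_1\zeta+W).$$

Set $V=\zeta+\mu W$ with $\mu=\alpha_0/(2C_2\alpha_1)$. Then

$$\dot V\le-\frac{\alpha_0}{2}kV\qquad\text{whenever}\qquad k\le k^*:=\min\Big\{1,\frac{\kappa}{\mu^{-1}+C_2+\alpha_0/2}\Big\}.\tag{30}$$

For a frozen gain $k\le k^*$, it follows that $\eta\to\eta^*$ exponentially. Then (29) with $\hat\eta=\eta^*$ proves the theorem in that case.

*Step 3: the adaptive gain has a positive limit.* Suppose that $k\to0$, and put $\Theta(t)=\int_0^tk$. By (30), $|\tilde l|\le Ce^{-\alpha_0\Theta/2}$ for large $t$. Since $k$ is nonincreasing, $k^2t\le k\Theta\le\alpha_0\Theta/4$ for large $t$. Hence

$$-\tfrac{d}{dt}\ln k=k\,e^{k^2t}|\tilde l|\le C\,\dot\Theta\,e^{-\alpha_0\Theta/4}.$$

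The right side is integrable, which contradicts $k\to0$. So $k\ge k_\infty>0$.

*Step 4: exponential convergence.* By (18),

$$\int_0^\infty e^{k_\infty^2t}|\tilde l|\,dt\le\int_0^\infty\tfrac d{dt}(1/k)\,dt\le1/k_\infty .$$

Therefore $\eta$ converges exponentially to some $\eta_\infty\in\mathcal I$. By (29), $Z_{H(\eta_\infty)}\to0$ exponentially. In particular $\tilde l\to l_{\rm s}-H(\eta_\infty)$. Since $\tilde l$ is integrable, $H(\eta_\infty)=l_{\rm s}$. ∎

### 4.5 Proof of Theorem 3

Restrict to $a\in[0,1]$, where Assumption 1 holds. The constants in Lemmas 3 and 4, and hence in (20), (27) and (28), can be chosen uniformly on this interval. This is because $\varphi$, $M$, $Q$ and the coefficients of (22) depend continuously on $a$.

We have $J=j+ac(0,t)\ge J_0$, so $\inf l>0$ as before. Also $j\le\bar j:=J_0+\sup S$ for $t\ge\bar\tau$.

*Step 1: a bound on $c(0,t)$.* Suppose that $l\ge h>0$ on $[t_0,t]$. Let $\bar J$ and $\bar m$ be the suprema of $J$ and $m(0,\cdot)$ on this interval. By (11) and (14), the function $u(x,s)=\int_0^xc(z,s)\,dz$ satisfies

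$$u_s-Du_{xx}+gu=J-ac\le\bar J,\qquad u(0,s)=0,\qquad u(h,s)\le\bar m .$$

The function

$$\frac{\bar J\,x(h-x)}{2D}+\frac{\bar m\,x}{h}+x\,e^{-g(s-t_0)}\|c(\cdot,t_0)\|_\infty$$

is a supersolution on $(0,h)\times(t_0,t)$ and dominates $u$ on the parabolic boundary. Testing with the positive part of the difference shows that it dominates $u$ throughout. Comparing slopes at $x=0$ gives

$$c(0,t)\le\frac h{2D}\bar J+\frac{\bar m}h+e^{-g(t-t_0)}\|c(\cdot,t_0)\|_\infty .\tag{31}$$

*Step 2: global existence.* Take $t_0=0$ and $h\le\min\{\inf l,D\}$, so that $ah/(2D)\le1/2$. By (14), $m(0,t)\le m(0,0)+\int_0^tJ$. Then (31) gives $\sup_{[0,t]}J\le C+C\int_0^tJ$. By Gronwall's inequality, $J$ is bounded on bounded intervals. The solution is therefore global, as in Section 4.4.

*Step 3: ultimate bounds independent of the data.* Now take $h=\frac12\min_{a\in[0,1]}\Lambda(J_0)$. By (27), $l\ge h$ from some time $t_0$ on.

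For $L\ge0$ we have $Q(L)\ge gc_\infty K_-L$, so $M(L)\le C_3Q(L)$ with $C_3$ uniform in $a$. Hence $m(0,t)\le C_3Q(L^+(t))$. Put $C_4=h/(2D)+C_3/h$, and require $aC_4\le1/2$.

By (31) and Theorem 1(a), $\sup_{[t_0,t]}J\le C+\frac12\sup_{[t_0,t]}J$ with $C$ independent of $t$. So $J$ is bounded. Let $t\to\infty$ and then $t_0\to\infty$ in (31). With Theorem 1(b), this gives $\limsup c(0,t)\le C_4\limsup J$. Consequently

$$\limsup J\le2\bar j,\qquad \limsup c(0,t)\le2C_4\bar j.\tag{32}$$

So $\rho$ and $L^\pm$ eventually lie in $[1/R,R]$, with $R$ independent of the data, the delays and $a$.

*Step 4: small gain.* Redefine $H$ by $D\varphi'(H(\eta))=J_0+S(\eta)$. Since $\varphi''>0$, $\varphi'\to\infty$ and $D\varphi'(0)<J_0$, this is a $C^1$ function with $H'>0$. It satisfies $H\ge\Lambda(J_0)$ and is bounded uniformly in $a$. After enlarging $R$, its values lie in $[1/R,R]$.

By (9), for $L=H(\hat\eta)$,

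$$|J-Q(L)|\le|j-J_0-S(\hat\eta)|+a|c(0,t)-\varphi(L)|\le|j-J_0-S(\hat\eta)|+2aZ_L .$$

Require $4aC\le1$, where $C$ is the constant of (20). Apply (20) from a late initial time and absorb the term $2aZ_L$. This gives (29) for the new $H$.

Finally, fix $\eta_\pm$ with $J_0+S(\eta_-)<Q(l_{\rm s})<J_0+S(\eta_+)$ at $a=0$. For small $a$,

$$J_0+S(\eta_-)+3aC_4\bar j<D\varphi'(l_{\rm s})\le Q(l_{\rm s})<J_0+S(\eta_+).$$

So $H(\eta^*)=l_{\rm s}$ for some $\eta^*\in(\eta_-,\eta_+)$. Step 1 of Section 4.4 applies, because $J\ge j$ always and, by (32), $J\le j+3aC_4\bar j$ for large $t$. Steps 2–4 there use only the boundedness of $\eta$ and (29). None of the conditions imposed on $a$ involves the data or the delays. ∎

**Remark.** Theorem 1(c) has no analogue under (G) for general $a$. Linearizing at the length $L$ with constant $j$ gives the characteristic equation

$$l_{\rm c}s^2-(a-gl_{\rm c}-r_{\rm g}c_\infty-\tilde r_{\rm g}l_{\rm c})s+r_{\rm g}D\varphi''(0^+)+D\big(s+r_{\rm g}\varphi'(0^+)\big)\frac{w'(L)}{w(L)}=0,$$

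where $Dw''-aw'=(s+g)w$, $w(0)=1$ and $w'(0)=0$. As $L\to0$, the last term tends to zero locally uniformly in $s$. If $a>gl_{\rm c}+r_{\rm g}c_\infty+\tilde r_{\rm g}l_{\rm c}$, Rouché's theorem gives a root with positive real part for all small $L$.

### 4.6 Proof of Theorem 4

By strict convexity, $\varphi$ decreases on $[0,l_1]$, is below $c_{\rm s}$ on $(l_1,l_2)$, and is above $c_{\rm s}$ on $(l_2,\infty)$.

(a) Fix $L_a\in(l_1,l_2)$ and $R>l_2$, and consider states with $L^-(0)\ge L_a$ and $L^+(0)\le R$. Choose $\vartheta\in(0,1]$ such that

$$L_b:=l_2-(1+\vartheta)(l_2-L_a)>l_1.$$

By convexity, for $P\ge L_b$ with $P\neq l_2$,

$$\frac{\varphi(P)-c_{\rm s}}{P-l_2}\ge\nu:=\frac{c_{\rm s}-\varphi(L_b)}{l_2-L_b}>0.$$

Take $\kappa$ from Lemma 4 for the pair $(3R,\nu)$. Let $d^\pm>0$ be any numbers with $d^\pm\ge\pm(L^\pm(0)-l_2)$, $d^+\le R$ and $d^-\le l_2-L_a$. The two parts of Lemma 4 apply to

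$$P^\pm=l_2\pm(1+\vartheta)d^\pm e^{-\vartheta\kappa t},\qquad \delta^\pm=\vartheta d^\pm e^{-\vartheta\kappa t}.$$

They give $L_b\le L^-\le L^+\le3R$ and $\Delta_{l_2}(t)\le2e^{-\vartheta\kappa t}\Delta_{l_2}(0)$.

By Lemma 3, the solution is global and $Z_{l_2}(t)\le Ce^{-\kappa't}Z_{l_2}(0)$. The constants $C,\kappa'>0$ depend only on $L_a$, $R$ and the parameters. The states considered include a neighborhood of the longer steady state. As $L_a$ and $R$ vary, they cover all states with $L^->l_1$.

If $\sigma l>M(l_1)$, then $l>l_1$, and (17) gives $L^->l_1$.

(b) Put $\delta=(l_1-L^+(0))/2$ and $\nu=(\varphi(l_1-\delta)-c_{\rm s})/\delta>0$. Take $\kappa$ from Lemma 4 for the pair $(l_1,\nu)$, and let $P(t)=l_1-\delta-\kappa\delta t$.

While $P\ge0$ we have $\Gamma\ge\nu\delta$, so $0<l\le L^+<P$. Hence $T\le l_1/(\kappa\delta)$, and the solution collapses by Lemma 3(i).

For $0<L<l_1$, consider the admissible state with $l=L$ and $c(x)=c_{\rm s}\varphi(L-x)/\varphi(L)$. Since $c_{\rm s}<\varphi(L)$, it has $m(x)\le M(L-x)$, so $L^+=L<l_1$. These states converge to the shorter steady state in the distance (19) as $L\uparrow l_1$. ∎

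## 5. Conclusion

Under Assumption 1, the cumulative tubulin mass of a growing axon can be compared with equilibria of any length. This gives large-data stability for the nonlinear model and settles the stability of the two steady states of Diehl et al. (2014). Under Assumptions 2 and 3, it also gives exponential regulation from length measurements alone, without a model or a delay predictor.

Several questions remain open. The convergence rates are not optimized, and for the adaptive loop we prove convergence but not Lyapunov stability. The threshold $a_0$ in Theorem 3 is not computed, and we do not claim that it covers the nominal advection speed or the range $4a\bar l\le D$. Theorem 4 does not classify the states with $L^-\le l_1\le L^+$.
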